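# On Dimension-Free Coresets for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the size of a coreset for the Support Vector Machine (SVM) objective depends on the total sensitivity $\mathfrak S$ of the input. Tukan, Baykal, Feldman and Rus showed that $O(t\varepsilon^{-2}(d\log t+\log(1/\delta)))$ importance samples suffice in dimension $d$, where $t\ge\mathfrak S$ is the sum of the sampling scores. We prove that $d\log t$ can be replaced by $\min\{d,\mathfrak S\}\log(2\mathfrak S)$. Every instance therefore has an $\varepsilon$-coreset of size $O(\varepsilon^{-2}\mathfrak S^2\log(2\mathfrak S))$, whatever its dimension, norms, regularization parameter or kernel. We also prove a lower bound for arbitrary weighted subsets. It matches the upper bound, including the logarithm, when $1/\varepsilon$ is at most polynomial in $\min\{d,\mathfrak S\}$.

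## 1 Introduction

A coreset is a weighted subset of a training set that assigns almost the correct cost to every model. Any solver can be run on it in place of the full data. The standard construction samples points according to their *sensitivities*, where the sensitivity of a point is the largest share of the cost that it can carry [1,2].

Tukan, Baykal, Feldman and Rus [3] applied this method to SVMs. They bound the sensitivities by clustering each class. If these bounds sum to $t$, their main theorem gives an $\varepsilon$-coreset, with probability $1-\delta$, from

$$O\Big(\frac{t}{\varepsilon^2}\big(d\log t+\log(1/\delta)\big)\Big)\tag{1}$$

samples. The factor $t$ adapts to the data, but the factor $d$ does not. In particular, (1) is vacuous when $d\ge n$, as is typical for kernels, even if $t$ is constant. We show that a bound on the total sensitivity alone already guarantees a small coreset.

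### 1.1 Our Contributions

Let $\mathfrak S\le t$ be the sum of the true sensitivities. We prove the following.

1. For any valid sensitivity bounds with sum $t$, the sample size (1) can be reduced to
$$O\Big(\frac{t}{\varepsilon^2}\big(\min\{d,\mathfrak S\}\log(2\mathfrak S)+\log(1/\delta)\big)\Big).$$
This includes $d=\infty$, so it supplies a size guarantee for the extension to kernels conjectured in [3].
2. A coreset of size $O(\varepsilon^{-2}\mathfrak S\min\{d,\mathfrak S\}\log(2\mathfrak S))$ can be computed in randomized polynomial time.
3. This size is optimal up to a constant factor, among all weighted subsets, whenever $\varepsilon$ is small and $1/\varepsilon$ is polynomially bounded in $\min\{d,\mathfrak S\}$.

## 2 Related Work

One group of bounds depends on the dimension. For points in the unit ball and the objective "mean loss plus $\|w\|^2/k$", Samadian et al. [4] obtain size $O(dk\log k/\varepsilon^2)$. Mai, Musco and Rao [5] obtain $\tilde O(d\,\mu(P)^2/\varepsilon^2)$ in terms of an imbalance parameter $\mu(P)$. Both papers also prove lower bounds in terms of the regularization.

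A second group replaces the dimension by the norms of the points. Alishahi and Phillips [6] proved the bound $O(k^3/\varepsilon^2)$. Alishahi, Munteanu, Omlor and Phillips [7] improved it to $O(k^2/\varepsilon^2)$ and showed that this many samples are needed in the worst case. Their theorem is the strongest dimension-free result for the hinge loss that we know of. In the notation of Sec. 3, and without a free bias, it gives $O(\tau^2\varepsilon^{-2}\log(1/\delta))$ samples, where
$$\tau=\lambda\sum_p u(p)(1+\|x_p\|)\big/\sqrt{\mathrm{opt}}.$$
Our upper bound proofs apply unchanged without a bias, and Lemma 1 gives $\mathfrak S=O(1+\tau)$. Our bound is thus at most a factor $O(\log(2+\tau))$ larger than theirs, and it can be smaller by an unbounded factor (Sec. 6).

The closest results in form concern $\ell_1$ subspace embeddings. For these, $\tilde O(\mathfrak S^2/\varepsilon^2)$ sensitivity samples suffice, by work of Chen and Dereziński [8] and of Woodruff and Yasuda [9]. There the loss is symmetric and the rank is automatically $O(\mathfrak S^2)$. For SVMs the rank is unrestricted, and a sensitivity bounds a margin from one side only.

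We use several existing techniques. Our lower bound builds on the $\varepsilon$-net constructions of Pach and Tardos [10] and of Kupavskii, Mustafa and Pach [11]. Our upper bound uses a Poisson version of Maurey's empirical method [12], sample compression [13], and chaining with mutual information [14,15]. Chaining along posterior means, as we do, also appears in [16].

## 3 Problem Definition

Let $P$ consist of $n$ points $p=(x_p,y_p)$, with $x_p\in\mathbb R^d$ and $y_p\in\{\pm1\}$, and assume that both labels occur. We allow $d=\infty$, meaning a Hilbert space. The points have weights $u(p)>0$. Write $U(T)=\sum_{p\in T}u(p)$ and $U=U(P)$. For a number or function $z$, let $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.

**Definition 1 (SVM problem).** Fix $\lambda>0$. For a query $\theta=(w,b)\in\mathbb R^d\times\mathbb R$, let
$$f(p,\theta)=\frac{\|w\|^2}{2U}+\lambda\big[1-y_p(\langle x_p,w\rangle+b)\big]_+,\qquad F(\theta)=\sum_{p\in P}u(p)f(p,\theta).$$
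The problem is to minimize $F$.

Since both labels occur, $\mathrm{opt}=\inf F$ is positive. In terms of the affine functions $a_p(\theta)=\lambda u(p)(1-y_p(\langle x_p,w\rangle+b))$, we have $F=\frac12\|w\|^2+\sum_p[a_p]_+$.

**Definition 2 ($\varepsilon$-coreset).** A set $P'\subseteq P$ with weights $v\ge0$ is an $\varepsilon$-coreset if, for every $\theta$,
$$\Big|\sum_{p\in P'}v(p)f(p,\theta)-F(\theta)\Big|\le\varepsilon F(\theta).$$

## 4 Method

The algorithm is ordinary importance sampling. Our improvement lies in its analysis.

> **Algorithm 1.** Input: $(P,u)$, positive scores $\gamma(p)$, and a sample size $m$.
> 1. Set $t=\sum_p\gamma(p)$.
> 2. Draw $m$ points independently, choosing $p$ with probability $\gamma(p)/t$.
> 3. Give each draw $p$ the weight $t\,u(p)/(m\gamma(p))$, adding the weights of repeated draws.

Any upper bounds on the sensitivities can serve as scores. We describe two choices.

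*Clustering scores*, following [3]. Split each class into at most $k$ clusters, and take $0<\widetilde{\mathrm{opt}}\le\mathrm{opt}$. For $p$ in a cluster $T$ with weighted mean $c_T$, set
$$\gamma(p)=\frac{u(p)}{U(T)}+\lambda u(p)\|x_p-c_T\|\sqrt{2/\widetilde{\mathrm{opt}}}.$$
Their sum is at most the quantity $t=4k+3\lambda\sum_pu(p)\|x_p-c_T\|/(2\widetilde{\mathrm{opt}})^{1/2}$ of [3].

*Sharp scores.* Let $\sigma_p$ be the least $\sigma\in\{1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$ with $\inf_\theta(\sigma F(\theta)-a_p(\theta))\ge0$. Set $\gamma(p)=\sigma_p+u(p)/U$.

### 4.1 Computational Complexity

Given the clusters and $\widetilde{\mathrm{opt}}$, the clustering scores take $O(nd)$ time, as in [3]. Each test for a sharp score is a convex quadratic program, which can be solved in polynomial time for rational data [17]. Sharp scores cost more than training a single SVM, so they are intended for settings where the size of the summary matters most. Since $w$ can be restricted to the span of the data, both choices can be computed from the Gram matrix.

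## 5 Analysis

We first state the lower bound, then the lemmas that lead to the main theorem. All proofs are in the Appendix. The notation $\lesssim$ hides absolute constants.

### 5.1 Preliminaries

**Definition 3 (Sensitivity).** The sensitivity of $p$ is $s(p)=\sup_\theta u(p)f(p,\theta)/F(\theta)$. The total sensitivity is $\mathfrak S=\sum_ps(p)$.

Letting $\|w\|\to\infty$ shows that $s(p)\ge u(p)/U$, so $\mathfrak S\ge1$.

Let $\mu$ be a probability measure on a finite set. The Gaussian width of $T\subseteq L_2(\mu)$ is $\mathrm W(T)=\mathbb E\sup_{f\in T}\langle g,f\rangle$, where $g$ is a standard Gaussian vector in $L_2(\mu)$.

### 5.2 Lower Bound on the Coreset Size

**Theorem 1.** For every $\rho\ge1$ there is $c>0$ with the following property. Suppose that $D=\min\{d,\sigma\}\ge1/c$ and $D^{-\rho}\le\varepsilon\le c$. Then there is an instance in $\mathbb R^d$, with $\lambda=1$ and $\mathfrak S\le\sigma$, for which every $\varepsilon$-coreset has at least $c\,\varepsilon^{-2}\sigma D\log\sigma$ points.

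### 5.3 Upper Bound on the Coreset Size

**Lemma 1.** Both choices of scores satisfy $\gamma(p)\ge s(p)$. The sharp scores have sum $t\le4\mathfrak S$.

By duality, a point of small sensitivity can be expressed through the data points with small nonnegative coefficients. The normalized margins then satisfy a fixed-point equation, which we record as follows.

**Definition 4 ($S$-body).** Let $\Omega$ be a finite set with positive weights $\pi_j$ of total mass at most $S$. Let $\phi_{jl}\in[0,1]$ for $j,l\in\Omega$, and let $V_j$ be vectors of norm at most $1$ in a Euclidean space. Put $(\Phi z)_j=\sum_l\phi_{jl}\pi_lz_l$ and $(V\xi)_j=\langle V_j,\xi\rangle$. The associated $S$-body is
$$K=\Big\{z\in\mathbb R^\Omega:\ \int z_+\,d\pi\le1,\quad z=\Phi z+V\xi\ \text{ for some }\|\xi\|\le1\Big\}.$$

The set $K$ is convex and contains $0$, but it may be unbounded. Since $\Phi z_+\le1$ and $\Phi|z|=2\Phi z_+-\Phi z$, every $z\in K$ satisfies, coordinatewise,

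$$z\le2,\qquad \Phi|z|\le3-z.\tag{2}$$

**Lemma 2.** Let $h_\theta(p)=[a_p(\theta)]_+/(s(p)F(\theta))$. The queries can be split into at most $2\mathfrak S+1$ classes with the following property. For each class there is a $9\mathfrak S$-body $K$ on a set $\Omega\supseteq P$ such that every $\theta$ in the class has $h_\theta=100z_+$ on $P$ for some $z\in K$.

In Lemmas 3–6, $K$ is an $S$-body, $\mu$ is any probability measure on $\Omega$, and $L=\log S$. We take $S$ to be an integer larger than a suitable absolute constant. This is harmless, since $S$ is only an upper bound on the mass.

**Lemma 3.** (a) There are a subspace $E$ of dimension at most $5S^2$ and vectors $V'_j$ of norm at most $3$ such that $K\subseteq E+\{V'\xi:\|\xi\|\le1\}$.

(b) For every nonempty compact convex $\mathcal C\subseteq K$ there are $z^\circ\in\mathcal C$ and a linear map $\Pi$ of rank at most $16S$ such that
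$$|z_j-(\Pi z)_j|\le45S^{3/2}\sqrt{3-z^\circ_j}\qquad(z\in\mathcal C,\ j\in\Omega).$$

The next lemma deals with the unbounded negative coordinates.

**Lemma 4.** Every $Y\subseteq K$ with $\log|Y|\le S^3$ can be split into $e^{O(SL)}$ groups as follows. For each group there are a set $A\subseteq\Omega$, a point $z^*\in K$ and a map $z\mapsto\tilde z\in K$ such that every $z$ in the group satisfies
$$\|z_+-\mathbf 1_A\tilde z_+\|_{L_2(\mu)}\le5/S,\qquad(\tilde z-z^*)^2\le S^{11}(3-z^*).$$

**Lemma 5.** Let $Y\subseteq K$ be finite, $A\subseteq\Omega$, $z^*\in K$ and $\alpha\ge1/S$. Suppose that $(z-z^*)^2\le S^{11}(3-z^*)$ and $\int_Az_+\,d\mu\le\alpha$ for all $z\in Y$. Then
$$\mathrm W(\{\mathbf 1_Az_+:z\in Y\})\lesssim\sqrt{\alpha SL}+S^{-1}\sqrt{\log|Y|}.$$

**Lemma 6.** Let $Y\subseteq K$ be finite and $\alpha\ge1/S$. If $\int z_+\,d\mu\le\alpha$ for all $z\in Y$, then $\mathrm W(\{z_+:z\in Y\})\lesssim\sqrt{\alpha SL}$.

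**Theorem 2 (Main theorem).** There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$, let $\gamma(p)\ge s(p)$ for all $p$, and put $t=\sum_p\gamma(p)$. If
$$m\ge\frac{Ct}{\varepsilon^2}\Big(\min\{d,\mathfrak S\}\log(2\mathfrak S)+\log\frac1\delta\Big),$$
then Algorithm 1 returns an $\varepsilon$-coreset with probability at least $1-\delta$.

With sharp scores and constant $\delta$, the size is $O(\varepsilon^{-2}\mathfrak S\min\{d,\mathfrak S\}\log(2\mathfrak S))$. This matches Theorem 1.

## 6 Results on an Explicit Family

We report no experiments. The following family shows that the gain over earlier bounds is unbounded.

Let $\lambda=1$, and let $e_0,\dots,e_N$ be orthonormal. For $i\in[N]$, include $x_i=Ni\,e_0+e_i/\sqrt N$ once with each label, with unit weights. Then $n=\mathrm{opt}=2N$. Writing $\zeta_i=\langle x_i,w\rangle+b$, we have
$$F\ge\tfrac12\|w\|^2+\sum_i(1+|\zeta_i|).$$
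The sequence $\zeta_i$ is affine in $i$ up to errors $|w_i|/\sqrt N\le(N+\|w\|^2)/(2N)\le F/N$. The largest absolute value of an affine function on $[N]$ is at most a constant times its mean absolute value. Hence $1+|\zeta_i|\lesssim F/N$, and $\mathfrak S=O(1)$.

On the other hand, the data have rank $N$, and $\tau\ge N$. In any cluster, all but one of the points lie at distance at least $N/2$ from the mean. So the quantity $t$ of [3] is at least $N$ for every $k$.

| Guarantee (constant $\delta$) | Value on this family |
|---|---|
| Tukan et al. [3], best $k$ | larger than $n$ |
| Bounds linear in $d$ [4,5] | $\Omega(n)$ |
| Alishahi et al. [7] | larger than $n$ |
| Theorem 2, sharp scores | $O(\varepsilon^{-2})$ |

## 7 Conclusion

For SVMs, the total sensitivity can replace the dimension in the sensitivity sampling bound, and the resulting size is optimal in the range of Theorem 1. That range does not cover constant dimension with $\varepsilon\to0$, where smaller coresets may exist. We also leave open whether scores with sum $O(\mathfrak S)$ can be computed in near-linear time.

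## Appendix A. Proofs of the Results in Section 5

We use the following standard facts.

**(F1) Gaussian concentration [20].** If $T_1,\dots,T_N$ lie in the ball of radius $r$ about $0$, then $\mathrm W(\bigcup T_i)\le\max_i\mathrm W(T_i)+r\sqrt{2\log N}$. In particular, moving each of $N$ points by at most $r$ changes their width by at most $r\sqrt{2\log N}$.

**(F2) Generic chaining [18].** Every bounded $T$ has subsets $T_k$ with $|T_k|\le2^{2^k}$ and $\sup_{f\in T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(f,T_k)\lesssim\mathrm W(T)$. Conversely, for any subsets $T_k$ with $|T_k|\le2^{2^{k+1}}$, chaining from level $k_0$ gives
$$\mathrm W(T)-\mathrm W(T_{k_0})\lesssim\sup_{f\in T}\sum_{k\ge k_0}2^{k/2}\operatorname{dist}(f,T_k).$$

**(F3) Pseudo-dimension [19].** Let $E$ be a linear space of functions of dimension at most $D$, where $D\ge1$, and let $e$ be a fixed function. For $0<\eta\le2$, the class $\{\min\{[z+e]_+,2\}:z\in E\}$ has an $\eta$-net in $L_2(\mu)$ of size $(C/\eta)^{CD}$.

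**(F4) Truncating singular values.** If an operator $T$ has $\|T\|_{HS}^2\le M$, then there is an orthogonal projection $\mathsf P$ of rank at most $M/\eta^2$ with $\|T(I-\mathsf P)\|\le\eta$.

### A.1 Proof of Theorem 1

Put $h=\lfloor\log_2\sigma\rfloor$, $D_1=\lfloor D/16\rfloor$ and $\kappa=\lceil16\rho\rceil$. Let $q$ be the largest power of two with $N:=q^\kappa\le(300\cdot6^\kappa\varepsilon)^{-2}$. For small $c$ we have $4\le q\le D^{1/8}$ and $N=\Omega_\rho(\varepsilon^{-2})$.

*A set system.* A *switch* is a triple $(l,\omega,\omega')$ with $l\in[h]$, $\omega\in\{0,1\}^{l-1}$ and $\omega'\in\{0,1\}^{h-l}$. Two words $\alpha,\beta\in\{0,1\}^h$ select the switches $(l,\beta_{<l},\alpha_{>l})$ for which $\alpha_l=\beta_l=1$. Let $\mathcal B$ consist of $D_1$ disjoint copies of the set of switches. A *route* is the subset of $\mathcal B$ selected by one pair of words in each copy.

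Every $B\subseteq\mathcal B$ is a disjoint union of $2^h$ routes. Indeed, fix $\alpha$. In each copy, transform $\alpha$ into $\beta$ from left to right, keeping letter $l$ if $(l,\beta_{<l},\alpha_{>l})\in B$ and flipping it otherwise. Each step permutes $\{0,1\}^h$. So each switch is met with $\alpha_l=1$ for exactly one $\alpha$, and it is then selected exactly when it lies in $B$.

Next, choose a uniformly random polynomial $g$ of degree at most three over $\mathbb F_q$, and let $X=\{x:\operatorname{Tr}g(x)=0\}$. There are at most $q^4$ such sets. The signs $2\cdot\mathbf 1_X-1$ are uniform and four-wise independent, and $X$ has the same distribution as its complement.

Our ground set is $G=\mathcal B\times\mathbb F_q^\kappa$. A *range* is the product of a route with $\kappa$ such sets $X_1,\dots,X_\kappa$. The empty set is a range. Every range has at most $r=hD_1N$ elements, and $|G|=2^{h-1}r$.

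*Discrepancy.* Write $\zeta(R)=\sum_{i\in R}\zeta_i$. We claim that if $\zeta\in\mathbb R^G$ equals $-1$ on at least half of $G$, then some range satisfies

$$|\zeta(R)|\ge6^{-\kappa}r/(8\sqrt N).\tag{3}$$

Let $\zeta^j\in\mathbb R^N$ be the block of $\zeta$ belonging to $j\in\mathcal B$. Draw $X_1,\dots,X_\kappa$ independently, and let $\Gamma$ be the inner product of $\zeta^j$ with the tensor product of their sign vectors. Its first four moments are the same as for fully independent signs. Thus $\mathbb E\Gamma^2=\|\zeta^j\|^2$, and $\mathbb E\Gamma^4\le9^\kappa\|\zeta^j\|^4$ by Bonami's inequality. Hölder's inequality gives $\mathbb E|\Gamma|\ge3^{-\kappa}\|\zeta^j\|$.

The variable $\Gamma$ is a signed sum of $2^\kappa$ variables distributed as $\zeta^j(X_1\times\dots\times X_\kappa)$. Also $\sum_j\|\zeta^j\|\ge\|\zeta\|_1/\sqrt N\ge|G|/(2\sqrt N)$. Hence some product set $X$ has
$$\sum_j|\zeta^j(X)|\ge6^{-\kappa}|G|/(2\sqrt N).$$
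The terms of one sign contribute at least half of this sum. Splitting their indices into $2^h$ routes proves (3).

*Realization as an SVM.* There are integer vectors $\nu(i)\in\mathbb Z^{d'}$ for $i\in G$, with $d'\le4D_1+\kappa q^4\le D/3$, such that each range has the form $\{i:\nu(i)\le\vartheta\}$ for some $\vartheta\in\mathbb Z^{d'}$. To see this, note that a switch is selected exactly when $\beta$ has a given prefix and $\alpha$ has a given suffix. These conditions place the binary values of $\beta$ and of the reversal of $\alpha$ in intervals, which takes four comparisons per copy. Elements of other copies receive very small values in these coordinates. Each possible set $X_a$ takes one further coordinate, the indicator of its complement, with threshold $0$ if the set is used and $1$ otherwise. Fix one $\vartheta$ for each range.

Put $\Lambda=d'/\varepsilon$ and $c_i=(\Lambda^{2\nu_a(i)})_{a\le d'}$. The instance consists of:

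- positive points $Mc_i$ for $i\in G$ and $MM'e_a$ for $a\le d'$, each of weight $1$;
- a positive point of weight $r$ and a negative point of weight $1$, both at the origin.

Here $M'\ge r\max_i\|c_i\|_1$. By convexity, the hinge loss at $Mc_i$ is at most the positive-label loss at $0$ plus $1/r$ times the sum of the losses at the points $MM'e_a$. This is at most $F/r$. The shares of the regularizer add at most $1$ to the total sensitivity, so
$$\mathfrak S\le1+(d'+2)+|G|/r\le\sigma.$$

For a range $R$, use the query $b=0$, $w_a=\Lambda^{-2\vartheta_a-1}/M$. The loss of $i\in G$ lies in $[1-\varepsilon,1]$ if $i\in R$, and is zero otherwise. Take $M$ and $M'$ so large that, for all these queries, $\|w\|^2/2\le\varepsilon$ and the points $MM'e_a$ have zero loss. Then $F\le4r$.

Let $v$ be the weights of an $\varepsilon$-coreset, extended by zero. Let $v_0$ be its total weight at the origin, and put $\zeta_i=v_i-1$ for $i\in G$. Sending $\|w\|\to\infty$ shows that the total weight of the coreset is at most $2U$. The query for $R$ first gives $v(R)\le4r(1+\varepsilon)/(1-\varepsilon)\le12r$, and then
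$$|v_0-r-1+\zeta(R)|\le4\varepsilon r+\varepsilon(v(R)+|R|)+\varepsilon\le18\varepsilon r.$$
Comparing with the empty range gives $|\zeta(R)|\le36\varepsilon r$ for every range. By the choice of $N$, this rules out (3). The coreset therefore has more than $|G|/2=\Omega_\rho(\varepsilon^{-2}\sigma D\log\sigma)$ points. ∎

### A.2 Proof of Lemma 1

For $p$ in a cluster $T$, the Lipschitz property of the hinge loss and Jensen's inequality give
$$f(p,\theta)\le f((c_T,y_p),\theta)+\lambda\|x_p-c_T\|\|w\|\le F(\theta)/U(T)+\lambda\|x_p-c_T\|\|w\|.$$
Since $\|w\|\le\sqrt{2F}\le F\sqrt{2/\mathrm{opt}}$, the clustering scores are valid.

For the sharp scores, $u(p)f(p,\theta)\le(u(p)/U+\sigma_p)F(\theta)$. The test succeeds for every $\sigma\ge s(p)$, so $\sigma_p\le2s(p)+1/n$. Hence $t\le2\mathfrak S+2\le4\mathfrak S$. ∎

### A.3 Proof of Lemma 2

Index the points by $j\in[n]$ and write $s_j$ for their sensitivities. Define the levels
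$$\ell(\theta)=\lfloor\log_4F(\theta)\rfloor,\qquad\ell_j=\min\{\ell(\theta):a_j(\theta)>0\}.$$
They are bounded below because $\mathrm{opt}>0$.

*The classes.* Start with $\ell^-$ equal to the lowest level. Let $\ell^+\ge\ell^-$ be maximal, possibly infinite, such that
$$B=\{j:\ell^-+1<\ell_j\le\ell^++1\}\quad\text{satisfies}\quad\sum_{j\in B}s_j\le\tfrac12.$$
The queries with levels in $[\ell^-,\ell^+]$ form a class, and we continue from $\ell^++1$. Whenever $\ell^+$ is finite, the set $\{j:\ell^-+1<\ell_j\le\ell^++2\}$ has total sensitivity above $1/2$. These sets are disjoint, so there are at most $2\mathfrak S+1$ classes. Fix one of them.

*A dual representation.* Let $A_j=\{l\notin B:\ell_l\le\ell_j+1\}$ and $G_j=\frac12\|w\|^2+\sum_{l\in A_j}[a_l]_+$. We claim that $a_j\le4s_jG_j$ everywhere.

Put $T=4^{\ell_j+1}$. Where $F<4T$, points of level above $\ell_j+1$ have zero loss, and $B$ contributes at most $F/2$. So $G_j\ge F/2$ there, which gives the claim in this region.

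Now suppose that $F(\theta)\ge4T$. Choose $\theta_j$ with $a_j(\theta_j)>0$ and $F(\theta_j)<T$. Let $\theta'=(1-\rho)\theta_j+\rho\theta$ be the first point of the segment at which $F=4T$. Continuity and convexity give $2T\le G_j(\theta')\le T+\rho G_j(\theta)$. Therefore
$$\rho a_j(\theta)\le a_j(\theta')\le4s_jT\le4s_j\rho G_j(\theta),$$
which proves the claim.

Write $[a_l]_+=\max_{\psi\in[0,1]}\psi a_l$. By Sion's minimax theorem there are $\psi_{jl}\in[0,1]$ such that the affine function $a_j/(4s_j)-\sum_{l\in A_j}\psi_{jl}a_l$ is everywhere at most $\frac12\|w\|^2$. Such a function does not depend on $b$, and we obtain

$$\frac{a_j}{4s_j}=\sum_{l\in A_j}\psi_{jl}a_l+\langle v_j,w\rangle-c_j,\qquad\|v_j\|^2\le2c_j.\tag{4}$$

Since $\langle v_j,w\rangle\le\|w\|^2+c_j/2$, the right side is at most $2F-c_j/2$. Thus $a_j(\theta)>0$ implies $c_j<4F(\theta)$. Taking $\theta=\theta_j$ gives $\|v_j\|^2\le32\cdot4^{\ell_j}$.

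*The body.* Let $\omega_j=\min\{1,2^{\ell^-+1-\ell_j}\}$ for $j\notin B$, and $\omega_j=\mathbf 1[\ell_j\le\ell^+]$ for $j\in B$. By the definition of $B$, we have $\omega_j=1$ whenever $\ell_j\le\ell^+$, and $\omega_j\le2\omega_l$ whenever $l\in A_j$.

Take $\Omega=\{0,\dots,n\}$, $\pi_0=1$, $\pi_j=8s_j$ and $c_*=1+\max_jc_j$. The total mass is at most $9\mathfrak S$. Set
$$\phi_{00}=1,\qquad\phi_{j0}=\frac{\omega_jc_j}{c_*},\qquad\phi_{jl}=\frac{\psi_{jl}\omega_j}{2\omega_l}\quad(l\in A_j),$$
and let all other entries be zero. Put $\chi_{j\ell}=0$ if $j\in B$ and $c_j\ge4^{\ell+2}$, and $\chi_{j\ell}=1$ otherwise. In a direct sum of copies of $\mathbb R^d$, define $V_0=0$ and
$$V_j=\frac{\sqrt2}{25}\big(\omega_j\chi_{j\ell}2^{-\ell}v_j\big)_{\ell\ge\ell^-}.$$
The first nonzero block inside the parentheses has squared norm at most $128$ if $j\notin B$, and at most $32$ if $j\in B$. Later squared norms decrease by factors of four. Hence $\|V_j\|^2\le\frac2{625}\cdot128\cdot\frac43<1$.

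Let $\theta$ be a query in the class, of level $\ell$, and write $F=F(\theta)$. Let $\xi$ have block $\ell$ equal to $2^\ell w/(\sqrt2F)$ and all other blocks zero. Then $\|\xi\|\le1$. We may project $\xi$ onto the finite-dimensional span of the $V_j$. Define
$$z_0=-\frac{c_*}{25F},\qquad z_j=\frac{\omega_j}{25F}\Big(\sum_{l\in A_j}\psi_{jl}a_l+\chi_{j\ell}\langle v_j,w\rangle-c_j\Big).$$
If $\chi_{j\ell}=1$, which includes all $j\notin B$, then (4) gives $z_j=\omega_ja_j/(100s_jF)$. Substituting this shows that $z=\Phi z+V\xi$.

If $\chi_{j\ell}=0$, then $c_j>4F$, so both $z_j$ and $a_j$ are nonpositive. If $a_j>0$, then $\ell_j\le\ell^+$, so $\omega_j=1$. It follows that $[z_j]_+=h_\theta(j)/100$ for all $j\in[n]$. Finally, $\int z_+\,d\pi\le8/100$, so $z\in K$. ∎

### A.4 Proof of Lemma 3

(a) Work in $L_2(\pi)$, where $\|\Phi\|_{HS}^2\le S^2$ and $\|V\|_{HS}^2\le S$. By (F4) there are projections $\mathsf P$ and $\mathsf Q$, of ranks at most $4S^2$ and $S^2$, such that $N=\Phi(I-\mathsf P)$ has norm at most $1/2$ and $\|V(I-\mathsf Q)\|\le S^{-1/2}$. For $z\in K$,
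$$z=(I-N)^{-1}(\Phi\mathsf Pz+V\mathsf Q\xi)+V'\xi,\qquad V'=(I-N)^{-1}V(I-\mathsf Q).$$
The first term lies in a fixed subspace of dimension at most $5S^2$. The vector $\rho=V'\xi$ satisfies $\|\rho\|\le2S^{-1/2}\|\xi\|$ and $\rho=V(I-\mathsf Q)\xi+\Phi(I-\mathsf P)\rho$. Since $|(\Phi f)_j|\le\sqrt S\|f\|$ for every $f$, we get $|\rho_j|\le3\|\xi\|$.

(b) Let $z^\circ$ maximize $\int\log(3-z)\,d\pi$ over $\mathcal C$, and put $h=3-z^\circ\ge1$. First-order optimality gives $\int(3-z)/h\,d\pi\le S$ for all $z\in\mathcal C$.

Let $\Omega_1=\{z^\circ\le-1\}$ and $\Phi_1f=\Phi(\mathbf 1_{\Omega_1}f)$. Outside $\Omega_1$ we have $h<4$, and $|z|\le2(3-z)$ holds everywhere. So $\int_{\Omega\setminus\Omega_1}|z|\,d\pi\le8S$, and
$$z=\Phi_1z+r\quad\text{with}\quad|r_j|\le9S.$$

Now work in $L_2(\pi/h)$, where $\|r\|\le9S^{3/2}$. On $\Omega_1$ we have $h\le4|z^\circ|$. By Cauchy–Schwarz and (2),
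$$|(\Phi_1f)_j|^2\le4(\Phi|z^\circ|)_j\|f\|^2\le4h_j\|f\|^2.$$
Consequently $\|\Phi_1\|_{HS}^2\le\sum_j(\pi_j/h_j)\,4h_j\le4S$. Choose $\mathsf P$ of rank at most $16S$ such that $N=\Phi_1(I-\mathsf P)$ has norm at most $1/2$, and let $\Pi=(I-N)^{-1}\Phi_1\mathsf P$. Then $\rho=z-\Pi z=(I-N)^{-1}r$ has norm at most $18S^{3/2}$. From $\rho=r+N\rho$ we obtain $|\rho_j|\le9S+36S^{3/2}\sqrt{h_j}$. ∎

### A.5 Proof of Lemma 4

Let $K_0=\operatorname{conv}(Y\cup\{0\})$ and $R=S^6$. For $J\subseteq\Omega$, define
$$\mathcal C_J=\{z\in K_0:z\ge0\text{ on }J\},\qquad\bar J=\{j:z_j\ge-R\text{ for all }z\in\mathcal C_J\}.$$

*Step 1: every $T\subseteq\Omega$ has a subset $J$ with $|J|\le16S$ and $T\subseteq\bar J$.* Apply Lemma 3(b) to $\mathcal C=\{z\in K_0:z\ge-R\text{ on }T\}$. On $T$, the approximation error is at most $\Delta=45S^{3/2}\sqrt{R+3}$. Among the linear functionals $z\mapsto(\Pi z)_j$ with $j\in T$, choose a basis of their span with maximal volume, indexed by $J$. By Cramer's rule, each of these functionals is a combination of the basis with coefficients in $[-1,1]$. So for $z\in\mathcal C\cap\mathcal C_J$ and $j\in T$,
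$$|z_j|\le\Delta+16S(\Delta+2)=O(S^{11/2})<R.$$
If some $z\in\mathcal C_J$ had $\min_Tz<-R$, we could scale it toward $0$ until this minimum equals $-R$. That would contradict the last inequality.

*Step 2: few sets $J$ are needed.* Draw $M=S^6$ independent points from $\mu$. Fix $z\in Y$ and at most $16S$ positions in the sample, and let $J$ be the set of points in those positions. Conditionally on these points, the probability that $\{z>0\}\setminus\bar J$ has measure above $S^{-2}$ and contains no sample point is at most $e^{-(M-16S)/S^2}$. There are at most $e^{S^3}(M+1)^{16S}$ choices of $z$ and positions. So we can fix a sample for which none of these events occurs.

For $z\in Y$, apply Step 1 to the sample points at which $z>0$. This gives one of $e^{O(SL)}$ sets $J$, with $z\in\mathcal C_J$ and $\mu(\{z>0\}\setminus\bar J)\le S^{-2}$. For $A=\bar J$ we get $\|z_+-\mathbf 1_Az_+\|_{L_2(\mu)}\le2/S$.

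*Step 3: fixing the low-rank part.* For each $J$, take $z^\circ$ and $\Pi$ from Lemma 3(b) applied to $\mathcal C_J$. John's theorem gives a point $c$ and a centered ellipsoid $\mathcal E$, of dimension at most $16S$, with $c+\mathcal E\subseteq\Pi\mathcal C_J\subseteq c+16S\mathcal E$. Put $\eta=S^{-7}$. By comparing volumes, $(1-2\eta)\Pi\mathcal C_J$ is covered by $e^{O(SL)}$ translates $x+\eta\mathcal E$.

Group the vectors $z$ by $J$ and by a translate containing $(1-2\eta)\Pi z$. Choose $z'\in\mathcal C_J$ with $\Pi z'=c+(x-(1-2\eta)\Pi z)/\eta$, and set
$$\tilde z=(1-2\eta)z+\eta z'+\eta z^\circ\in\mathcal C_J.$$
On $A$ we have $|\tilde z-z|\le2\eta(R+2)\le3/S$, which proves the first assertion.

The vector $\Pi\tilde z=x+\eta c+\eta\Pi z^\circ$ is the same throughout the group, and $3-\tilde z\ge\eta(3-z^\circ)$. Let $z^*$ be any one of the vectors $\tilde z$ of the group. Then
$$(\tilde z-z^*)^2\le90^2S^3(3-z^\circ)\le S^{11}(3-z^*).\qquad∎$$

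### A.6 Proof of Lemma 5

Let $z\in Y$ maximize $\langle g,\mathbf 1_Az_+\rangle$, and put $f=\mathbf 1_Az_+$. We must bound $\mathbb E\langle g,f\rangle$. We do so by revealing the random vector $z$ through increasingly accurate observations.

*Observations.* Fix a vector $\xi$ as in Definition 4 for each element of $Y$. Let $\beta_k=2^k/S$. Let $k_1$ and $k_2$ be the least indices with $\beta_{k_1}\ge1/L$ and $\beta_{k_2}\ge S^6$. Both are $O(L)$. For $0\le k\le k_2$ and $\beta=\beta_k$, the observation $O_k$ consists of
$$N_l^\pm\sim\operatorname{Poisson}\big(\pi_l(z_l)_\pm/\beta^2\big)\quad(l\in\Omega),\qquad\zeta\sim\mathcal N(\xi,\beta^2I).$$
Given $z$, all these variables are independent of each other and of $g$. From $O_k$ we form the estimate
$$\hat z_j=\beta^2\sum_l\phi_{jl}(N_l^+-N_l^-)+\langle V_j,\zeta\rangle.$$

Condition on $z$, fix $j$, and write $X=\hat z_j-z_j$, $x=(z_j)_-$ and $\kappa=\beta+\beta^2$. Since $z=\Phi z+V\xi$, the variable $X$ is a sum of a centered Gaussian and centered Poisson variables with jumps of size at most $\beta^2$. By (2), its variance is at most $\beta^2(4+x)$. Its fourth cumulant is at most $\beta^4$ times its variance. These facts and Bernstein's inequality give

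$$\mathbb EX^4\lesssim(\kappa^2+\beta^2x)^2,\qquad\Pr(|X|\ge a)\le2e^{-\min\{a^2,a\}/(11\beta^2)}\quad\text{for }a\ge x.\tag{5}$$

*Chaining.* Write $O_{\ge k}=(O_k,\dots,O_{k_2})$, and let $I(\cdot\,;\cdot)$ denote mutual information. Put
$$I_k=I(z;O_{\ge k}),\qquad f_k=\mathbb E[f\mid O_{\ge k}],\qquad e_k^2=\mathbb E\|f-f_k\|^2.$$
A law with mean $a$ has relative entropy at least $\|a\|^2/2$ with respect to the standard Gaussian. Hence $\mathbb E\|\mathbb E[g\mid O]\|^2\le2I(g;O)$ for any $O$. By Cauchy–Schwarz, every $O$-measurable vector $\psi$ satisfies $\mathbb E\langle g,\psi\rangle\le(2I(g;O)\,\mathbb E\|\psi\|^2)^{1/2}$.

Apply this to $f_{k_1}$, to each difference $f_{k-1}-f_k$, and to $f-f_0$. We have $\|f\|^2\le2\alpha$ and $\mathbb E\|f_{k-1}-f_k\|^2\le e_k^2$. Also $I(g;O_{\ge k})\le I_k$ and $I(g;z,O_{\ge0})=I(g;z)\le\log|Y|$. Therefore

$$\mathbb E\langle g,f\rangle\lesssim\sqrt{\alpha I_{k_1}}+\sum_{k=1}^{k_1}e_k\sqrt{I_{k-1}}+e_0\sqrt{\log|Y|}.\tag{6}$$

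*Estimation errors.* For $k\le k_1$, let $\eta_k=4\beta_k\sqrt{k+1}$. This is at most $1$ for large $S$. Estimate $[z_j]_+$ by $[\hat z_j-\eta_k]_+$. The error is at most
$$\min\{[z_j]_+,2\eta_k\}+[|X|-\eta_k-x]_+.$$
By (5), the second term exceeds $a\ge0$ with probability at most $2e^{-(\eta_k^2+\eta_ka)/(11\beta_k^2)}$. Its second moment is therefore $O(\beta_k^2e^{-16k/11})=O(S^{-2})$, because $e^{16/11}>4$. Since conditional expectation minimizes the mean squared error,
$$e_k^2\lesssim\mathbb E\int_A\min\{z_+,\eta_k\}^2\,d\mu+S^{-2}.$$
As $\eta_{k+1}\ge2\eta_k$, we have $\sum_k\min\{a,\eta_k\}^2/\eta_k\le4a$ for every $a\ge0$. Using $\alpha\ge1/S$, we conclude that

$$e_0\lesssim1/S,\qquad\sum_{k=1}^{k_1}e_k^2/\eta_k\lesssim\alpha.\tag{7}$$

*Information.* Set $I_{k_2+1}=0$. The increment $I_k-I_{k+1}$ is at most the expected relative entropy of the law of $O_k$ given $z$, taken with respect to any reference law determined by $O_{\ge k+1}$. As reference, use the same kind of observation with $(z_+,z_-,\xi)$ replaced by $(1/S,r,0)$, for a positive function $r$ chosen below. Let
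$$\mathsf D(x,r)=x\log(x/r)-x+r\le(x-r)^2/r.$$
Since $z\le2$ and $\int z_+\,d\pi\le1$, we have $\int\mathsf D(z_+,1/S)\,d\pi\le\log(2S)+1$. The formulas for Poisson and Gaussian relative entropy now give

$$I_k-I_{k+1}\lesssim\beta_k^{-2}\Big(L+\mathbb E\int\mathsf D(z_-,r)\,d\pi\Big).\tag{8}$$

For $O_{k_2}$, take $r=3-z^*\ge1$. Then $|z_--r|\le|z-z^*|+3$, so $\mathsf D(z_-,r)\lesssim S^{11}$ and $I_{k_2}\lesssim1$.

For $O_{k-1}$, use the estimate $\hat x=(\hat z_j)_-$ computed from $O_k$, which satisfies $|\hat x-x|\le|X|$. Given a parameter $\Lambda\ge1$, set $r_j=\hat x$ if $\hat x\ge\Lambda\kappa$, and $r_j=\kappa/\Lambda^3$ otherwise. We claim that, conditionally on $z$,

$$\mathbb E\,\mathsf D(x,r_j)\lesssim\begin{cases}\beta^2+\kappa\sqrt{\kappa/x},&x\ge2\Lambda\kappa,\\ \kappa/\Lambda^3+x\log(2\Lambda),&x<2\Lambda\kappa.\end{cases}\tag{9}$$

Suppose that $x\ge2\Lambda\kappa$. On the event $\hat x\ge x/2$ we have $\mathsf D\le2X^2/x$, which contributes $O(\kappa^2/x+\beta^2)$. By (5), the complementary event has probability $O(\kappa^2/x^2)$. On it $\kappa/\Lambda^3\le r_j\le x$, so $\mathsf D\le x\log(x\Lambda^3/\kappa)\le4x\log(x/\kappa)$. This proves the first case.

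Suppose that $x<2\Lambda\kappa$. Then $\mathsf D\le x\log(2\Lambda^4)+r_j$. When $\hat x\ge\max\{\Lambda\kappa,2x\}$, we have $\hat x\le\hat x^4/(\Lambda\kappa)^3\le16X^4/(\Lambda\kappa)^3$. So by (5),
$$\mathbb Er_j\le\frac{\kappa}{\Lambda^3}+2x+\frac{16\,\mathbb EX^4}{(\Lambda\kappa)^3}\lesssim\frac\kappa{\Lambda^3}+x,$$
which proves the second case.

For $k>k_1$, choose $\Lambda=1$. Then (9) is $O(\kappa)$, and (8) gives $I_{k-1}-I_k\lesssim L/\beta_k^2+S+S/\beta_k$. Summing, we get $I_{k_1}\lesssim L^3+SL\lesssim SL$.

For $1\le k\le k_1$, choose $\Lambda=L^{1/3}$. Let $d_k=(S\beta_k)^{-1}\mathbb E\int\mathsf D(z_-,r)\,d\pi$, with $r$ computed from $O_k$. In this range $\beta_k\le\kappa\le2\beta_k$. For fixed $x$, divide (9) by $\beta_k$ and sum over $k$. The term $\kappa/\Lambda^3$ contributes $O(L/\Lambda^3)$, and the other terms are bounded by geometric series. Integrating over $j$ and $z$ gives
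$$\sum_kd_k\lesssim1+L/\Lambda^3+\Lambda\log(2\Lambda)\lesssim\sqrt L.$$
By (8), $I_{k-1}\lesssim SL+\sum_{i=k}^{k_1}(L/\beta_i^2+Sd_i/\beta_i)$. Since $\sum_{k\le i}\eta_k\le2\eta_i$,

$$\sum_{k=1}^{k_1}\eta_kI_{k-1}\lesssim SL+\sum_{i=1}^{k_1}\sqrt{i+1}\,\big(SL2^{-i}+Sd_i\big)\lesssim SL.\tag{10}$$

By Cauchy–Schwarz, (7) and (10), the sum in (6) is $O(\sqrt{\alpha SL})$. The bounds on $I_{k_1}$ and $e_0$ control the other two terms. ∎

### A.7 Proof of Lemma 6

Write $Y_+=\{z_+:z\in Y\}$. By Lemma 3(a), each $z\in Y$ is a sum $z'+e$, with $z'\in E$ and $e\in\mathcal E=\{V'\xi:\|\xi\|\le1\}$. We have $\mathrm W(\mathcal E)\le(\sum_j\mu_j\|V_j'\|^2)^{1/2}\le3$. Take sets $\mathcal E_k\subseteq\mathcal E$ from the first part of (F2).

Choose $k_0$ so that $2^{k_0}$ is of order $S^2L$, with a sufficiently large constant. For $k\ge k_0$ and each element of $\mathcal E_k$, (F3) gives a net with at most $2^{2^k}$ points and radius $\rho_k=Ce^{-2^k/(CS^2)}$. The choice of $k_0$ ensures that $\sum_{k\ge k_0}2^{k/2}\rho_k\le1$.

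Take the union of these nets, and replace each of its points by a nearest point of $Y_+$. This gives $T_k\subseteq Y_+$ with $|T_k|\le2^{2^{k+1}}$. Since $z\le2$ and truncation is $1$-Lipschitz,
$$\operatorname{dist}(z_+,T_k)\le2\operatorname{dist}(e,\mathcal E_k)+2\rho_k.$$
By (F2), $\mathrm W(Y_+)\le\mathrm W(T_{k_0})+O(1)$. As $\alpha S\ge1$, we may therefore assume that $\log|Y|\lesssim S^2L$.

Now apply Lemma 4. By (F1), replacing each $z_+$ by $\mathbf 1_A\tilde z_+$ changes the width by $O(\sqrt L)$. The new functions have integral at most $\alpha+5/S\le6\alpha$, and squared norm at most $12\alpha$. By Lemma 5, each group has width $O(\sqrt{\alpha SL})$. By (F1), taking the union of the $e^{O(SL)}$ groups adds $O(\sqrt{\alpha SL})$. ∎

### A.8 Proof of Theorem 2

Let $\mathcal H=\{h_\theta\}\subseteq[0,1]^P$ and $\Delta=\min\{d,\mathfrak S\}\log(2\mathfrak S)$. For a probability measure $\mu$ on $P$, put $\alpha=1/\mathfrak S+\sup_{h\in\mathcal H}\int h\,d\mu$. We claim that

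$$\mathbb E\sup_{h\in\mathcal H}|\langle g,h\rangle|\lesssim\sqrt{\alpha\Delta}.\tag{11}$$

Every $h\in\mathcal H$ has norm at most $\sqrt\alpha$. So the left side is at most $2\mathrm W(\mathcal H)+\sqrt\alpha$, and it suffices to bound the widths of finite subsets of $\mathcal H$. Lemma 2, Lemma 6 with $S=\Theta(\mathfrak S)$, and (F1) give the bound $O(\sqrt{\alpha\mathfrak S\log(2\mathfrak S)})$.

If $d$ is finite, $\mathcal H$ also consists of positive parts of functions from a space of dimension at most $d+2$. Then (F3) and Dudley's entropy integral bound its width by a constant times
$$\int_0^{\sqrt\alpha}\sqrt{d\log(C/\eta)}\,d\eta\lesssim\sqrt{\alpha d\log(2\mathfrak S)}.$$
This proves (11).

Let $p_1,\dots,p_m$ be the sample, and put $\rho_i=s(p_i)/\gamma(p_i)\le1$. The hinge part of the sampled cost, divided by $F(\theta)$, equals $\frac tm\sum_i\rho_ih_\theta(p_i)$. Its expectation is $\sum_p[a_p(\theta)]_+/F(\theta)\le1$. Let $Z$ be the supremum over $\theta$ of its absolute deviation from this expectation.

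Let $\nu$ be the measure that places mass $\rho_i^2$ at each draw $p_i$, and let $|\nu|$ be its total mass. Since $\rho_i^2\le\rho_i$,
$$\mathbb E|\nu|\le\frac{m\mathfrak S}{t},\qquad\sup_{h\in\mathcal H}\int h\,d\nu\le\frac mt(1+Z).$$
Gaussian symmetrization [20], followed by (11) with $\mu=\nu/|\nu|$ and Jensen's inequality, gives
$$\mathbb EZ\lesssim\frac tm\,\mathbb E\sqrt{\Delta\Big(\frac{|\nu|}{\mathfrak S}+\sup_{h}\int h\,d\nu\Big)}\le\sqrt{\frac{t\Delta}{m}(2+\mathbb EZ)}.$$
As $Z$ is bounded, it follows that $\mathbb EZ\le\varepsilon/8$ when $C$ is large enough.

The variables $t\rho_ih_\theta(p_i)$ lie in $[0,t]$ and have variance at most $t$. By Bousquet's inequality [20, Thm. 12.5], with probability at least $1-\delta/2$,
$$Z\le2\,\mathbb EZ+O\Big(\sqrt{\frac{t\log(2/\delta)}m}+\frac{t\log(2/\delta)}m\Big)\le\frac\varepsilon2.$$

Finally, the coefficient of $\frac12\|w\|^2$ in the sampled cost is the average of the variables $t\,u(p_i)/(U\gamma(p_i))$. They have mean $1$, and they lie in $[0,t]$ because $\gamma(p)\ge s(p)\ge u(p)/U$. By Bernstein's inequality, their average is within $\varepsilon/2$ of $1$ with probability at least $1-\delta/2$. When both events hold, the total error is at most $\varepsilon F(\theta)$ for every $\theta$. ∎
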